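\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\esssup}{\operatorname{ess\,sup}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title[A Chow--Teugels theorem for linear processes]
{A functional Chow--Teugels theorem for sums and maxima of linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider causal linear processes with i.i.d.~innovations attracted to a stable law of index $\alpha\in(0,2]$ and with coefficients in $\ell^{\delta}$ for some $\delta<\alpha$. The coefficients are either absolutely summable with nonzero sum (and, if $\alpha<2$, with partial sums between zero and that sum), or regularly varying with index in $(-1,-1/\alpha)$. We prove that the partial sum and partial maxima processes converge jointly, in the Skorohod $M_2$ and $M_1$ topologies respectively, whenever the finite-dimensional distributions of the affinely normalized maxima have a c\`adl\`ag limit that is nondegenerate at time one. We also determine exactly when the two limits are independent. If the coefficients are $O(j^{-\gamma})$ with $\gamma>1/\alpha$, it is enough that the sample maximum has a nondegenerate limit law, and the maxima then converge to an extremal process. No mixing condition is assumed.
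\end{abstract}

\maketitle

\section{Introduction}

The joint behaviour of the sum and the maximum of an i.i.d.~sample was determined by Chow and Teugels~\cite{ChTe79}. If each of them has a nondegenerate limit law under its own affine normalization, then they converge jointly. The limits are dependent if the limit of the sum is a stable law with positive jumps, and independent otherwise.

Krizmani\'c~\cite{Kr17} obtained a functional version of the dependent case for linear processes with summable coefficients. In this paper we extend his theorem to both cases, to the Gaussian domain of attraction, and to long memory. In the independent case the maxima need not be produced by single large innovations. The innovations may be bounded or discrete, and the process need not be strongly mixing. Our proof therefore uses no description of how extreme values arise.

The setting is as follows. Let $Z$ and $Z_i$, $i\in\mathbb Z$, be nondegenerate i.i.d.~random variables in the domain of attraction of a stable law of index $\alpha\in(0,2]$, with $\E Z=0$ if $\alpha>1$. For $\alpha<2$ this means that $\Pr(|Z|>x)$ is regularly varying with index $-\alpha$ and that the limits
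$$p=\lim_{x\to\infty}\frac{\Pr(Z>x)}{\Pr(|Z|>x)},\qquad r=\lim_{x\to\infty}\frac{\Pr(Z<-x)}{\Pr(|Z|>x)}$$
exist. We then choose $a_n$ with $n\Pr(|Z|>a_n)\to1$. For $\alpha=2$ it means that $\E Z^21_{\{|Z|\le x\}}$ is slowly varying. We then choose $a_n\to\infty$ with $na_n^{-2}\E Z^21_{\{|Z|\le a_n\}}\to1$, and $n\Pr(|Z|>\epsilon a_n)\to0$ for all $\epsilon>0$. Put $b_n=\E Z1_{\{|Z|\le a_n\}}$ if $\alpha=1$, and $b_n=0$ otherwise. The sequence $(a_n)$ is regularly varying with index $1/\alpha$, and for $0<s<\alpha$ we have $\E|Z|^s<\infty$ and
\begin{equation}\label{e:kar}
\frac{\E Z^21_{\{|Z|\le a_n\}}}{a_n^2}+\frac{\E|Z|^s1_{\{|Z|>a_n\}}}{a_n^s}+\frac{|\E Z1_{\{|Z|\le a_n\}}-b_n|}{a_n}=O\Big(\frac1n\Big)
\end{equation}
(see Feller~\cite{Fe71}, Section XVII.5). Define $U_n$ on $(-\infty,1]$ by $U_n(0)=0$ and
$$U_n(t)-U_n(s)=\frac1{a_n}\sum_{ns<i\le nt}(Z_i-b_n),\qquad s<t.$$
By Skorohod's theorem~\cite{Sk57}, $U_n\dto V$ in the $J_1$ topology on compact intervals, where $V$ is a two-sided L\'evy process. It is a standard Brownian motion if $\alpha=2$, and otherwise a stable process with L\'evy measure $(p1_{\{x>0\}}+r1_{\{x<0\}})\alpha|x|^{-\alpha-1}\rmd x$.

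We study the linear process and its maxima,
$$X_k=\sum_{j=0}^\infty\varphi_jZ_{k-j},\qquad M_k=\max_{1\le i\le k}X_i,$$
where the real numbers $\varphi_j$ are not all zero and
\begin{equation}\label{e:S}
\sum_{j=0}^\infty|\varphi_j|^\delta<\infty\quad\text{for some }\delta\in(0,\alpha).
\end{equation}
The series then converges almost surely. Condition \eqref{e:S} follows from
\begin{equation}\label{e:P}
\varphi_j=O(j^{-\gamma})\quad\text{for some }\gamma>1/\alpha,
\end{equation}
and the two are equivalent if $|\varphi_j|$ is nonincreasing. Write $\varphi_\pm=\max_j(\pm\varphi_j)^+$. We say that we are in the \emph{dependent case} if
\begin{equation}\label{e:dep}
\alpha<2\qquad\text{and}\qquad\varphi_+p+\varphi_-r>0.
\end{equation}
Recall that a distribution function $G$ is max-stable if it is of Gumbel, Fr\'echet or Weibull type. The $G$-extremal process is the nondecreasing c\`adl\`ag process $W$ with
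$$\Pr(W(t_1)\le x_1,\dots,W(t_m)\le x_m)=\prod_{l=1}^mG(x_l\wedge\dots\wedge x_m)^{t_l-t_{l-1}}$$
for $0=t_0<t_1<\dots<t_m$ (see Resnick~\cite{Re87}).

The theorem of~\cite{Kr17} concerns absolutely summable coefficients with $\beta=\sum_j\varphi_j\ne0$ and
\begin{equation}\label{e:AT}
0\le\frac1\beta\sum_{j=0}^s\varphi_j\le1,\qquad s=0,1,2,\dots
\end{equation}
This condition was proposed by Avram and Taqqu~\cite{AvTa92}, and Basrak and Krizmani\'c~\cite{BaKr14} proved that it gives $M_2$ convergence of the sums. Assuming also \eqref{e:dep}, and symmetry of $Z$ if $\alpha=1$, the theorem states that the sums and maxima, both divided by $a_n$, converge jointly in the weak $M_2$ topology. Later papers treat coefficients of one sign in the weak $M_1$ topology~\cite{Kr18}, and random coefficients with weakly dependent innovations~\cite{Kr22}. For general regularly varying time series see~\cite{Kr20} and Matsui et al.~\cite{MMW23}. In all of these results $\alpha<2$ and the maxima are divided by a constant of order $a_n$. When \eqref{e:dep} fails, this normalization sends the maxima to zero.

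Asymptotic independence has been proved under other structural assumptions. Anderson and Turkman~\cite{AnTu91} and Hsing~\cite{Hs95} treat strongly mixing sequences with asymptotically normal sums, and~\cite{AnTu95} treats heavy tails under mixing and anticlustering conditions. Ho and Hsing~\cite{HoHs96} and McCormick and Qi~\cite{McQi00} treat Gaussian sequences. For related results and criteria see also~\cite{FJLL22,Sh26}, and for a long memory model of a different kind see Bai and Tang~\cite{BaTa23}. Strong mixing can fail even for a first order autoregression~\cite{An84}. Limit laws for the maxima alone are known for many classes of innovations, see for instance~\cite{DaRe85,Ro86,KlLi05,Ch81}. The classical extremal types theorem for stationary sequences requires Leadbetter's mixing condition $D(u_n)$, see~\cite{LLR83}.

Our main result is Theorem~\ref{t:main}. It assumes \eqref{e:S} and either the short memory conditions above (without \eqref{e:AT} if $\alpha=2$) or regularly varying long memory coefficients. Part (i) covers the dependent case, with no symmetry assumption. Part (ii) states that outside the dependent case, convergence of the finite-dimensional distributions of the maxima, under any nondegenerate affine normalization, implies joint functional convergence with independent limits. Part (iii) states that under \eqref{e:P} a nondegenerate limit law for $M_n$ alone is necessary and sufficient, and that this law is max-stable. Parts (ii) and (iii) are the main contribution.

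We keep i.i.d.~innovations and deterministic coefficients, so the extension in~\cite{Kr22} is not contained in ours. The statement in~\cite{Kr17} asks only for absolute summability and almost sure convergence of the series. For $\alpha>1$ this implies \eqref{e:S}. For $\alpha\le1$ we do not treat coefficients violating \eqref{e:S}, and Remark~\ref{r:S} shows that for $\alpha<1$ some such restriction is needed.

The proofs of (ii) and (iii) rest on resampling one innovation at a time. Covariance bounds of this kind appear in Chatterjee~\cite{Ch08}, and bounding the change of a maximum by the change at the maximizer is a standard companion of the Efron--Stein inequality~\cite{BLM13}. These bounds deteriorate when the maximum fluctuates on a very small scale. We show that this scale is never smaller than a power of $n$, and that it can decay polynomially only if the ordered moduli of the coefficients decay geometrically. Section~\ref{S:top} contains the facts on Skorohod topologies that we need. In Section~\ref{S:main} we state and prove the theorem, and close with examples and counterexamples.

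\section{Skorohod $M_1$ and $M_2$ topologies}\label{S:top}

Let $D[a,b]$ be the space of real c\`adl\`ag functions on $[a,b]$, with supremum norm $\|\cdot\|$. The completed graph of $x\in D[a,b]$ consists of the points $(t,z)$ with $z$ between $x(t-)$ and $x(t)$, where $x(a-)=x(a)$. The $M_2$ topology is given by the Hausdorff distance $d_{M_2}$ between completed graphs, for the maximum norm in the plane. It is separable, and $d_{M_2}(x,y)\le\|x-y\|$.

The $M_1$ topology lies between $M_2$ and $J_1$. For nondecreasing functions, $M_1$ convergence is equivalent to pointwise convergence on a dense set containing the endpoints (Whitt~\cite{Wh02}, Corollary 12.5.1). We write $M_2\times M_1$ for the product topology on pairs of functions. It is stronger than the weak $M_2$ topology, which is $M_2\times M_2$. Since an extremal process may tend to $-\infty$ at time zero, we also use convergence in distribution in $D(0,1]$. By this we mean convergence of the restrictions to $[\epsilon,1]$ for every $\epsilon\in(0,1)$.

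\begin{lem}\label{l:mono}
Let $\xi_n,\xi$ be random elements of a separable metric space, and let $W_n,W$ be nondecreasing processes in $D[a,b]$. If
$$(\xi_n,W_n(t_1),\dots,W_n(t_m))\dto(\xi,W(t_1),\dots,W(t_m))$$
for all $t_1,\dots,t_m\in[a,b]$, then $(\xi_n,W_n)\dto(\xi,W)$ with the $M_1$ topology on the second coordinate.
\end{lem}

\begin{proof}
Let $Q$ be a countable dense set containing $a$ and $b$. The hypothesis gives convergence of $(\xi_n,(W_n(t))_{t\in Q})$ in the product topology. By Skorohod's representation theorem we may take this convergence to be almost sure. The values on $Q$ determine the paths, and the criterion for monotone functions applies.
\end{proof}

\begin{lem}\label{l:filter}
Let $\psi_0,\dots,\psi_q$ be real numbers with sum $\beta\ne0$. Let $x_n\to x$ in $D[-1,1]$ with the $J_1$ topology, where $x(0)=0$ and $x$ is continuous at $0$ and $1$. For $n\ge q$ put
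$$y_n(t)=\sum_{j=0}^q\psi_j\big(x_n(t-j/n)-x_n(-j/n)\big),\qquad t\in[0,1].$$
If $x$ is continuous, then $y_n\to\beta x$ uniformly on $[0,1]$. If all partial sums of $(\psi_j)$ lie between $0$ and $\beta$, then $d_{M_2}(y_n,\beta x)\to0$ in $D[0,1]$.
\end{lem}

\begin{proof}
The terms $x_n(-j/n)$ tend to zero, and the first assertion follows from uniform continuity. For the second, choose increasing homeomorphisms $\lambda_n$ of $[-1,1]$, converging uniformly to the identity, with $\|x_n-x\circ\lambda_n\|\to0$. Given $\epsilon>0$, choose a step function $z\in D[-1,1]$ with $\|x-z\|\le\epsilon$ and no jump at $0$ or $1$. Put $z_n(t)=\sum_j\psi_jz(\lambda_n(t-j/n))$.

For large $n$ the intervals $[\lambda_n^{-1}(u),\lambda_n^{-1}(u)+q/n)$, where $u$ runs over the jump times of $z$ in $(0,1)$, are disjoint. Off these intervals $z_n=\beta z\circ\lambda_n$. On the interval belonging to $u$, the values of $z_n$ have the form $\beta z(u-)+(\psi_0+\dots+\psi_s)(z(u)-z(u-))$, so they lie between $\beta z(u-)$ and $\beta z(u)$. Hence $d_{M_2}(z_n,\beta z)\to0$, and $\limsup_n d_{M_2}(y_n,\beta x)\le2\epsilon\sum_j|\psi_j|$.
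\end{proof}

\section{Functional limit theorem}\label{S:main}

We consider two classes of coefficients. For each we define the partial sum process $V_n$ and its limit $Y$ on $[0,1]$.
\begin{itemize}
\item[(SM)] $\sum_j|\varphi_j|<\infty$, $\beta=\sum_j\varphi_j\ne0$, and \eqref{e:AT} holds if $\alpha<2$. Here
$$V_n(t)=\frac1{a_n}\sum_{k=1}^{\floor{nt}}(X_k-\beta b_n),\qquad Y(t)=\beta V(t).$$
\item[(LM)] $\alpha>1$, and $(\varphi_j)$ is eventually positive and regularly varying with index $\rho-1$, where $0<\rho<1-1/\alpha$. Here, with $\beta_n=\sum_{j\le n}\varphi_j$,
$$V_n(t)=\frac1{a_n\beta_n}\sum_{k=1}^{\floor{nt}}X_k,\qquad Y(t)=\int_{-\infty}^t\big((t-u)_+^\rho-(-u)_+^\rho\big)\,\rmd V(u).$$
\end{itemize}
Under (SM) the assumption $\E Z=0$ for $\alpha>1$ is no restriction, since centering $Z$ shifts all $X_k$ by one constant. Under (LM) condition \eqref{e:P} holds, and $Y$ is a fractional Brownian motion or a linear fractional stable motion, taken with continuous paths. For constants $c_n>0$ and $d_n\in\mathbb R$ let
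$$W_n(t)=\frac{M_{\floor{nt}\vee1}-d_n}{c_n},\qquad t\in[0,1].$$
Finally put
$$\zeta(z)=\max_j(\varphi_jz)^+=\varphi_+z^++\varphi_-z^-.$$

\begin{thm}\label{t:main}
Let $(Z_i)$ be i.i.d., nondegenerate and attracted to a stable law of index $\alpha\in(0,2]$, with mean zero if $\alpha>1$. Assume \eqref{e:S} and one of {\rm(SM)}, {\rm(LM)}.
\begin{itemize}
\item[(i)] Suppose that \eqref{e:dep} holds, and take $c_n=a_n$, $d_n=0$. Then $(V_n,W_n)\dto(Y,W)$ in $D[0,1]\times D[0,1]$ with the topology $M_2\times M_1$, where $W(0)=0$ and
$$W(t)=\sup_{0<u\le t}\zeta\big(V(u)-V(u-)\big).$$
The variables $Y(1)$ and $W(1)$ are dependent.
\item[(ii)] Suppose that \eqref{e:dep} fails. Let $c_n,d_n$ be any constants such that the finite-dimensional distributions of $W_n$ on $(0,1]$ converge to those of a c\`adl\`ag process $W$ with $W(1)$ nondegenerate. Then
\begin{equation}\label{e:joint}
(V_n,W_n)\dto(Y,W)\quad\text{in }D[0,1]\times D(0,1]\text{ with }M_2\times M_1,
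\end{equation}
where $Y$ and $W$ are independent.
\item[(iii)] Suppose that \eqref{e:P} holds, and let $c_n,d_n$ be arbitrary. Then \eqref{e:joint} holds for some $W$ with $W(1)$ nondegenerate if and only if
\begin{equation}\label{e:G}
\frac{M_n-d_n}{c_n}\dto G\quad\text{for some nondegenerate distribution function }G.
\end{equation}
In that case $G$ is max-stable, $W$ is the $G$-extremal process, and $Y$ and $W$ are independent if and only if \eqref{e:dep} fails.
\end{itemize}
If $\alpha=2$ or {\rm(LM)} holds, $M_2$ may be replaced by $J_1$ throughout.
\end{thm}

The proof uses six lemmas, in all of which \eqref{e:S} is assumed. Since \eqref{e:S} persists when $\delta$ increases, we take $\delta>1$ if $\alpha>1$. We set $\varphi_j=0$ for $j<0$, and $C$ denotes constants that do not depend on $n$.

The first lemma transfers joint convergence from the innovations to the sums. The marginal limits are known, see~\cite{BaKr14,Da70,As83}. Our argument follows the treatment of shifted partial sums by Tyran-Kami\'nska~\cite{Ty10} and of weighted sums by Kasahara and Maejima~\cite{KaMa88}.

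\begin{lem}\label{l:sums}
Assume {\rm(SM)} or {\rm(LM)}. Let $\xi_n,\xi$ be random vectors such that $(U_n,\xi_n)$ converges to $(V,\xi)$ in the sense of finite-dimensional distributions. Then $(V_n,\xi_n)\dto(Y,\xi)$ with the $M_2$ topology on the first coordinate, and with the $J_1$ topology if $\alpha=2$ or {\rm(LM)} holds.
\end{lem}

\begin{proof}
Assume (SM). For $t\in[0,1]$ put $U_{n,j}(t)=U_n(t-j/n)-U_n(-j/n)$, so that $V_n=\sum_j\varphi_jU_{n,j}$. Let $V_{n,q}=\sum_j\varphi_jU_{n,j\wedge q}$. The sequence $(U_n)$ is $J_1$-tight on $[-1,1]$, so the assumed convergence holds in that topology. Lemma~\ref{l:filter} and the extended continuous mapping theorem give $(V_{n,q},\xi_n)\dto(\beta V,\xi)$ for each $q$, in the topology claimed.

Let $s=\delta\wedge1$. Split $Z_i-b_n$ into the centered version of $Z_i1_{\{|Z_i|\le a_n\}}$, the variable $Z_i1_{\{|Z_i|>a_n\}}$, and a constant. Doob's inequality, subadditivity of $x^s$ and \eqref{e:kar} show that $\E\|U_{n,j}\|^s=\E\|U_{n,0}\|^s\le C$. Thus
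$$\sup_n\E\|V_n-V_{n,q}\|^s\le C\sum_{j>q}|\varphi_j|^s\to0\qquad\text{as }q\to\infty,$$
which proves the lemma in this case.

Assume (LM). Take $\delta<\alpha$ so close to $\alpha$ that $\delta(1-\rho)>1$ and $\delta(\rho+1/\alpha)>1$. Write $|g|_*=\|g\|_{L^\delta(\mathbb R)}+\|g\|_{L^2(\mathbb R)}$. For real weights $w_i$ we have
\begin{equation}\label{e:weights}
\Big(\E\Big|\frac1{a_n}\sum_iw_iZ_i\Big|^\delta\Big)^{1/\delta}\le C\,|w_{\lceil n\,\cdot\,\rceil}|_*.
\end{equation}
To see this, split $Z_i$ at $|Z_i|=a_n$ and center both parts. Bound the first sum by its variance and the second by the von Bahr--Esseen inequality $\E|\sum\eta_i|^\delta\le2\sum\E|\eta_i|^\delta$ for independent centered variables, and use \eqref{e:kar}.

The weights of $V_n(t)$ are $w_i=(\beta_{\floor{nt}-i}-\beta_{-i})/\beta_n$. Since $\beta_n\sim n\varphi_n/\rho$, the function $w_{\lceil nu\rceil}$ converges pointwise to $g_t(u)=(t-u)_+^\rho-(-u)_+^\rho$. By Potter's bounds it is dominated by $C(1+|u|)^{-\gamma}$, with $1/\delta<\gamma<1-\rho$, so it converges in $|\cdot|_*$. If $g$ is a left-continuous step function with compact support in $(-\infty,1]$, then \eqref{e:weights} gives
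$$\limsup_n\E\Big|V_n(t)-\int g\,\rmd U_n\Big|^\delta\le C|g_t-g|_*^\delta.$$
Here $\int g\,\rmd U_n$ is a finite linear combination of values of $U_n$, and $\int g\,\rmd V\to Y(t)$ in probability as $|g_t-g|_*\to0$. Hence the finite-dimensional distributions of $(V_n,\xi_n)$ converge.

Inequality \eqref{e:weights} also gives $\E|X_1+\dots+X_m|^\delta\le C(a_m\beta_m)^\delta$ for large $m$. By stationarity and Potter's bounds,
$$\E|V_n(l/n)-V_n(k/n)|^\delta\le C((l-k)/n)^\theta,\qquad 0\le k<l\le n,$$
for some $\theta>1$ and all large $n$. By Kolmogorov's criterion the polygonal interpolations of $V_n$ are tight in $C[0,1]$. Their uniform distance from $V_n$ therefore tends to zero in probability, and the proof is complete.
\end{proof}

\begin{lem}\label{l:exp}
If $h>0$ and $\sum_j|w_j|^\delta\le h^\delta$, then
$$\Pr\Big(\sum_j\min(w_jZ_j,h)>2h\log n\Big)\le n^{-2}\exp(2\E|Z|^\delta).$$
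\end{lem}

\begin{proof}
For real $x$ we have $e^{x\wedge1}\le1+x1_{\{\delta>1\}}+2|x|^\delta$, and $\E Z=0$ if $\delta>1$. By independence and Fatou's lemma, $\E\exp(\sum_j\min(w_jZ_j/h,1))\le\exp(2\E|Z|^\delta)$. Now apply Markov's inequality.
\end{proof}

The next lemma is a form of the single large jump approximation of Davis and Resnick~\cite{DaRe85}; see also~\cite{Kr17} and Basrak et al.~\cite{BPS18}, Section 3.3. It does not require $\zeta(Z)$ and $|Z|$ to have comparable tails.

\begin{lem}\label{l:rv}
Suppose that $\Pr(\zeta(Z)>x)$ is regularly varying with index $-\alpha'$, and that $n\Pr(\zeta(Z)>c_n)$ has a limit in $(0,\infty)$. Then for each $t\in(0,1]$,
$$\frac1{c_n}\Big(M_{\floor{nt}}-\max_{1\le i\le nt}\zeta(Z_i)\Big)\to0\quad\text{in probability}.$$
\end{lem}

\begin{proof}
The moments of $Z$ of order less than $\alpha$ are finite, so $\alpha'\ge\alpha>\delta$. Since $(\varphi_jz)^+\le C|\varphi_j|\zeta(z)$, Potter's bounds give
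\begin{equation}\label{e:potter}
\Pr(\varphi_jZ>x)\le C|\varphi_j|^\delta\Pr(\zeta(Z)>x)
\end{equation}
for all large $x$, uniformly in $j$. Let $h=c_n/\log^2n$, which tends to infinity. The probability that some $X_k$ with $1\le k\le n$ contains two terms larger than $h$ is at most $Cn\Pr(\zeta(Z)>h)^2=n^{-1+o(1)}$. Together with Lemma~\ref{l:exp} this shows that, with probability tending to one,
$$X_k\le2h\log n+\sup_j(\varphi_jZ_{k-j})^+,\qquad1\le k\le n.$$
The terms with $j<k$ are at most $\max_{1\le i\le k}\zeta(Z_i)$. By \eqref{e:potter}, the probability that a term with $j\ge k$ exceeds $\epsilon c_n$ for some $k\le n$ is at most $Cn^{-1}\sum_{k\le n}\sum_{j\ge k}|\varphi_j|^\delta\to0$. This proves the upper bound.

For the lower bound choose a set $J$ of at most two indices with $\zeta(z)=\max_{j\in J}(\varphi_jz)^+$ for all $z$. The variable $X_{i+j}-\varphi_jZ_i$ is independent of $Z_i$, and its law does not depend on $i$. Consider the event that, for some $1\le i\le nt$ and $j\in J$, we have $\zeta(Z_i)>\epsilon c_n$ and either $i+j>nt$ or $|X_{i+j}-\varphi_jZ_i|>\epsilon c_n$. Its probability is at most $o(n)\Pr(\zeta(Z)>\epsilon c_n)\to0$. Off this event, and if $X_1\ge-\epsilon c_n$, we have $M_{\floor{nt}}\ge\max_{1\le i\le nt}\zeta(Z_i)-2\epsilon c_n$.
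\end{proof}

We turn to general normalizations. By stationarity, with $M_0=-\infty$,
$$\Pr(M_{m+1}>u)-\Pr(M_m>u)=\Pr(X_1>u,\,X_2\le u,\dots,X_{m+1}\le u).$$
These differences are nonincreasing in $m$ and their sum is at most one. Therefore
\begin{equation}\label{e:concave}
\Pr(M_k\le u<M_m)\le\frac{m-k}m,\qquad1\le k\le m,\quad u\in\mathbb R.
\end{equation}

\begin{lem}\label{l:const}
Assume \eqref{e:G}.
\begin{itemize}
\item[(a)] We have $c_{n+1}/c_n\to1$. Moreover $C^{-1}\le c_m/c_n\le C$ and $|d_m-d_n|\le Cc_n$ for $n\le m\le2n$. In particular $c_n\ge n^{-B}$ for some $B>0$ and all large $n$.
\item[(b)] If $c_n=O(n^{-\kappa})$ for some $\kappa>0$, then $x^*=\esssup X_0$ is finite, $d_n=x^*+O(n^{-\kappa})$, and
\begin{equation}\label{e:count}
\#\{j:|\varphi_j|>\epsilon\}=O(\log(1/\epsilon))\qquad\text{as }\epsilon\to0.
\end{equation}
In particular $\sum_j|\varphi_j|^s<\infty$ for every $s>0$.
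\end{itemize}
\end{lem}

\begin{proof}
(a) If $m_n/n\to1$, then $(M_{m_n}-d_n)/c_n\dto G$ by \eqref{e:concave}. The convergence of types theorem gives $c_{m_n}/c_n\to1$ and $(d_{m_n}-d_n)/c_n\to0$. As this holds for every such sequence, there is $\epsilon>0$ such that the stated inequalities hold with $C=2$ whenever $1/\epsilon\le n\le m\le(1+\epsilon)n$. A bounded number of iterations covers $m\le2n$. Iterating along powers of two gives the lower bound on $c_n$.

(b) Summing the inequalities in (a) over dyadic ranges shows that $d_n$ has a finite limit $x^*$ and that $d_n=x^*+O(n^{-\kappa})$. Hence the nondecreasing sequence $M_n$ tends to $x^*$ in probability, and $X_0\le x^*$ almost surely. Put $\epsilon_n=Cn^{-\kappa}$ with $C$ large. By \eqref{e:G}, for large $n$,
\begin{equation}\label{e:low}
n\Pr(X_0>x^*-\epsilon_n)\ge\Pr(M_n>x^*-\epsilon_n)\ge1/2.
\end{equation}
In particular $x^*=\esssup X_0$.

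Let $e_j=\esssup(\varphi_jZ)$, and let $A$ be a finite set of indices. Write $X_0$ as the sum of the terms with $j\in A$ and an independent remainder. Essential suprema add over finitely many independent summands. Thus each $e_j$ is finite, and almost surely $X_0>x^*-\epsilon_n$ implies $e_j-\epsilon_n<\varphi_jZ_{-j}\le e_j$ for all $j\in A$. Since $Z$ is nondegenerate, there are $\eta>0$ and $\theta<1$ such that every interval of length at most $\eta$ contains $Z$ with probability at most $\theta$. Taking $A=\{j:|\varphi_j|\ge\epsilon_n/\eta\}$, we get $\theta^{|A|}\ge1/(2n)$ from \eqref{e:low}. This proves \eqref{e:count}.
\end{proof}

In the next two proofs $(Z_i')$ is an independent copy of $(Z_i)$. For a function $H$ of the innovations, $H^{(i)}$ denotes its value when the single variable $Z_i$ is replaced by $Z_i'$.

\begin{lem}\label{l:indep}
Suppose that \eqref{e:dep} fails and that one of the following holds:
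\begin{itemize}
\item[(a)] for every $\kappa>0$, $c_n\ge n^{-\kappa}$ for all large $n$;
\item[(b)] for some $B>0$, $c_n\ge n^{-B}$ for all large $n$, and $\sum_j|\varphi_j|^s<\infty$ for every $s>0$.
\end{itemize}
Let $S_n=\sum_{l=1}^m\lambda_lU_n(s_l)$ and $F_n=\exp(\rmi\sum_{l=1}^m\lambda_l'W_n(t_l))$, with fixed real $\lambda_l,\lambda'_l$, $s_l\le1$ and $t_l\in(0,1]$. Then
$$\E(F_ne^{\rmi S_n})-\E F_n\,\E e^{\rmi S_n}\to0.$$
\end{lem}

\begin{proof}
Up to a constant factor of modulus one, $e^{\rmi S_n}=\prod_{i\in I}g_i$. Here $I$ is a set of at most $Cn$ integers, $g_i=\exp(\rmi\theta_iZ_i/a_n)$ and $|\theta_i|\le C$. We have
$$\prod_{i\in I}g_i-\prod_{i\in I}\E g_i=\sum_{i\in I}(g_i-\E g_i)H_i,\qquad H_i=\prod_{l\in I,\,l<i}g_l\prod_{l\in I,\,l>i}\E g_l.$$
The variable $H_i$ does not involve $Z_i$, and $|H_i|\le1$. Exchanging $Z_i$ and $Z_i'$ gives
$$\E\big[F_n(g_i-\E g_i)H_i\big]=\tfrac12\E\big[(F_n-F_n^{(i)})(g_i-g_i^{(i)})H_i\big].$$
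We bound both differences using $|e^{\rmi x}-e^{\rmi y}|\le2\wedge|x-y|$. By the same exchange, an increase and a decrease of a maximum contribute equally. It is therefore enough to prove, for $M=M_{\floor{nt}}$ with $t\in(0,1]$ fixed, that
$$\Delta_n:=\sum_{i\in I}\E\Big[\Big(1\wedge\frac{(M-M^{(i)})^+}{c_n}\Big)\Big(1\wedge\frac{|Z_i-Z_i'|}{a_n}\Big)\Big]\to0.$$

Let $\tau$ be the first index at which $M$ is attained, and put $\widehat Z_i=|Z_i|1_{\{\zeta(Z_i)>0\}}$. Because \eqref{e:dep} fails,
\begin{equation}\label{e:light}
n\Pr(\widehat Z_0>\epsilon a_n)\to0\qquad\text{for every }\epsilon>0.
\end{equation}
On the event $\{M>M^{(i)}\}$ we have $0<M-M^{(i)}\le\varphi_{\tau-i}(Z_i-Z_i')$. Then $Z_i-Z_i'$ has the sign of $\varphi_{\tau-i}$, so $|Z_i-Z_i'|\le\widehat Z_i+|Z_i'|$. For $x\ge0$ define
$$\chi_j(x)=\Big(1\wedge\frac{|\varphi_j|x}{c_n}\Big)\Big(1\wedge\frac x{a_n}\Big).$$
This function is nondecreasing and $\chi_j(2x)\le4\chi_j(x)$. Hence
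\begin{equation}\label{e:Delta}
\Delta_n\le4\E\sum_{i\in I}\chi_{\tau-i}(|Z_i'|)+4\E\sum_{i\in I}\chi_{\tau-i}(\widehat Z_i).
\end{equation}

We claim that, for some $\nu>0$ and all large $n$,
\begin{equation}\label{e:Lambda}
\Lambda_n:=\max_{1\le k\le n}\sum_{i\in I}\E\chi_{k-i}(|Z|)\le n^{-\nu}.
\end{equation}
If $s,\eta\in(0,1]$ and $s+\eta<\alpha$, then $\E\chi_j(|Z|)\le Cc_n^{-s}a_n^{-\eta}|\varphi_j|^s$. In case (b) take $\eta=\alpha/2$ and $s<\min(\alpha/2,1/(2B))$. In case (a) with $\alpha\le1$ take $s=\delta$ and $\eta=(\alpha-\delta)/2$. In case (a) with $\alpha>1$ take $s=1$ and $\alpha(1-1/\delta)<\eta<\alpha-1$, and note that $\sum_{i\in I}|\varphi_{k-i}|\le Cn^{1-1/\delta}$ by H\"older's inequality. Since $a_n=n^{1/\alpha+o(1)}$, each choice gives \eqref{e:Lambda}.

The index $\tau$ is independent of $(Z_i')$, so the first expectation in \eqref{e:Delta} is at most $\Lambda_n$. Fix $\epsilon>0$. The second expectation is at most
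$$|I|\Pr(\widehat Z_0>\epsilon a_n)+\E\max_{1\le k\le n}T_k,\qquad T_k=\sum_{i\in I}\chi_{k-i}(\widehat Z_i)1_{\{\widehat Z_i\le\epsilon a_n\}}.$$
Each $T_k$ is a sum of independent variables with values in $[0,\epsilon]$, and $\E T_k\le\Lambda_n$. For $\lambda=\nu\epsilon^{-1}\log n$, convexity and \eqref{e:Lambda} give $\E e^{\lambda T_k}\le\exp(\Lambda_ne^{\lambda\epsilon}/\epsilon)\le e^{1/\epsilon}$. By Jensen's inequality,
$$\E\max_{1\le k\le n}T_k\le\frac{\log n+1/\epsilon}\lambda\to\frac\epsilon\nu.$$
With \eqref{e:light} we obtain $\limsup_n\Delta_n\le4\epsilon/\nu$, and $\epsilon$ is arbitrary.
\end{proof}

The last lemma takes the place of a mixing condition. Let $\cF_k=\sigma(Z_i:i\le k)$. By a \emph{test function} we mean a nondecreasing Lipschitz function $f\colon\mathbb R\to[0,1]$ that vanishes on some half-line $(-\infty,x_0]$.

\begin{lem}\label{l:past}
Assume \eqref{e:P} and \eqref{e:G}. There is $\kappa_0>0$ such that the relation
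\begin{equation}\label{e:past}
\E\big|\E[f(W_n(t))\mid\cF_0]-\E f(W_n(t))\big|\to0
\end{equation}
holds for all $t\in(0,1]$ and all test functions $f$ in each of the following situations:
\begin{itemize}
\item[(a)] as $n\to\infty$ in $\cN=\{n:c_n\ge n^{-\kappa_0}\}$, if this set is infinite;
\item[(b)] as $n\to\infty$, if $c_n=O(n^{-\kappa})$ for some $\kappa>0$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $\eta\in(0,t)$, let $K_n$ be the set of integers in $(\eta n,tn]$, and put
$$F_n=f\Big(\frac{\max_{k\in K_n}X_k-d_n}{c_n}\Big).$$
Then $F_n\le f(W_n(t))$. By stationarity and \eqref{e:concave}, the expectations of these two variables differ by at most $\eta/t+o(1)$. Since $\eta$ is arbitrary, it suffices to prove \eqref{e:past} with $F_n$ in place of $f(W_n(t))$.

(a) Increase $\delta<\alpha$ so that $\gamma\delta>1$, and set $\kappa_0=(\gamma-1/\delta)/3$ and $h=n^{-2\kappa_0}$. The contribution of the past to $X_k$ is $R_k=\sum_{i\ge0}\varphi_{k+i}Z_{-i}$. For $k\in K_n$ we have $|\varphi_{k+i}|\le C(\eta n+i)^{-\gamma}$, and
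$$\sum_{i\ge0}(\eta n+i)^{-\gamma\delta}\le Cn^{-3\kappa_0\delta}=o(h^\delta).$$
By Markov's inequality and a union bound over $i$, with probability tending to one no term of any $R_k$, $k\in K_n$, exceeds $h$ in modulus. Applying Lemma~\ref{l:exp} to $R_k$ and $-R_k$ gives $\max_{k\in K_n}|R_k|\le2h\log n$ with probability tending to one. Along $\cN$ this bound is $o(c_n)$. Replacing $X_k$ by $X_k-R_k$ therefore changes $F_n$ by $o(1)$ in $L^1$, and makes it independent of $\cF_0$.

(b) We use Lemma~\ref{l:const}(b) and the numbers $e_j=\esssup(\varphi_jZ)$. They are finite, and $e_j/\varphi_j$ depends only on the sign of $\varphi_j\neq0$, so $|e_j|\le C|\varphi_j|$. Put $D_{k,j}=e_j-\varphi_jZ_{k-j}\ge0$. We have $\E D_{k,j}^{\alpha/2}\le C|\varphi_j|^{\alpha/2}$ and $\sum_j|\varphi_j|^{\alpha/4}<\infty$. Hence, for every set $J$ of indices and every $y>0$,
\begin{equation}\label{e:def}
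\Pr\Big(\sum_{j\in J}D_{k,j}>y\Big)\le C\Big(y^{-2}\sup_{j\in J}|\varphi_j|\Big)^{\alpha/4}.
\end{equation}
By \eqref{e:def} and independence, $\sum_jD_{k,j}$ is arbitrarily small with positive probability. Thus $x^*=\sum_je_j$ and $x^*-X_k=\sum_jD_{k,j}$.

\emph{Step 1: the tail of $X_0$ near $x^*$.} Choose continuity points $x_1<x_2$ of $G$ with $G(x_1)>0$ and $G(x_2)<1$. For large $n$ we have $x^*\ge d_n+c_nx_2$. By Lemma~\ref{l:const}(a) we can fix $B$ such that $c_n\ge n^{-B}$ and $(x_2-x_1)c_n\ge2n^{-B}$ for large $n$. Then
\begin{equation}\label{e:gap}
\liminf_n\Pr(M_n\le x^*-2n^{-B})\ge G(x_1)>0.
\end{equation}
Let $A=\{j:|\varphi_j|>n^{-2B-8/\alpha}\}$, so that $|A|=O(\log n)$ by \eqref{e:count}. By \eqref{e:def}, with probability tending to one, $\sum_{j\notin A}D_{k,j}\le n^{-B}$ for all $1\le k\le n$.

A translate $k-A$ meets at most $|A|^2$ translates $k'-A$. We can therefore select at least $n/|A|^2$ indices $k\in[1,n]$ for which these sets are disjoint. For these indices the events $\{\sum_{j\in A}D_{k,j}<n^{-B}\}$ are independent, and each has probability at least $q_n:=\Pr(X_0>x^*-n^{-B})$. It follows that
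$$\Pr(M_n\le x^*-2n^{-B})\le\exp(-nq_n/|A|^2)+o(1).$$
Comparison with \eqref{e:gap} gives $q_n=O(n^{-1}\log^2n)$. By monotonicity,
\begin{equation}\label{e:tail}
\Pr(X_0>x^*-\epsilon)\le\epsilon^{1/(2B)}\qquad\text{for all small }\epsilon>0.
\end{equation}

\emph{Step 2: conditional exceedance probabilities.} Let $f$ vanish on $(-\infty,x_0]$, and put $u_n=d_n+c_nx_0=x^*+O(n^{-\kappa})$. By \eqref{e:P} and \eqref{e:def}, the event $\{\sum_{j\ge k}D_{k,j}\le n^{-\gamma/3}\}$ has probability at least $1/2$ for all $k\in K_n$ when $n$ is large. This event belongs to $\cF_0$, while $\sum_{j<k}D_{k,j}$ is independent of $\cF_0$. Using \eqref{e:tail} we find $\nu>0$ such that, for large $n$ and all $k\in K_n$,
\begin{equation}\label{e:cond}
\begin{split}
\Pr(X_k>u_n\mid\cF_0)&\le\Pr\Big(\sum_{j<k}D_{k,j}<x^*-u_n\Big)\\
&\le2\Pr(X_k>u_n-n^{-\gamma/3})\le n^{-\nu}.
\end{split}
\end{equation}

\emph{Step 3: a variance bound.} Let $\tau$ be the first index at which $\max_{k\in K_n}X_k$ is attained, and put $\pi_k=\Pr(\tau=k,\,X_k>u_n\mid\cF_0)$. Then $\sum_k\pi_k\le1$, and \eqref{e:cond} gives $\sum_k\pi_k^2\le n^{-\nu}$. Let $0<s<\alpha/2$ and $i\le0$. If $X_\tau\le u_n$, then $F_n=0$. In any case, resampling $Z_i$ lowers the maximum by at most
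$$\big(\varphi_{\tau-i}(Z_i-Z_i')\big)^+\le|e_{\tau-i}|+|\varphi_{\tau-i}Z_i'|\le C|\varphi_{\tau-i}|(1+|Z_i'|).$$
Since $1\wedge x\le x^s$ for $x\ge0$, we get
$$F_n-F_n^{(i)}\le Cc_n^{-s}(1+|Z_i'|)^s|\varphi_{\tau-i}|^s1_{\{X_\tau>u_n\}}.$$
Put $H=\E[F_n\mid\cF_0]$. Integrating out $Z_1,Z_2,\dots$ yields
$$(H-H^{(i)})^+\le Cc_n^{-s}(1+|Z_i'|)^s\sum_k\pi_k|\varphi_{k-i}|^s.$$
The Efron--Stein inequality states that $\Var H\le\sum_{i\le0}\E[((H-H^{(i)})^+)^2]$. See~\cite{BLM13}, Theorem 3.1; it extends to countably many variables by martingale convergence. By Young's convolution inequality,
$$\Var H\le Cc_n^{-2s}\Big(\sum_j|\varphi_j|^s\Big)^2\E\sum_k\pi_k^2\le Cn^{2Bs-\nu}.$$
This tends to zero if $s$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(i) Under \eqref{e:dep} we have $\Pr(\zeta(Z)>x)\sim(\varphi_+^\alpha p+\varphi_-^\alpha r)\Pr(|Z|>x)$, so Lemma~\ref{l:rv} applies with $c_n=a_n$. The function $\zeta$ is Lipschitz and positively homogeneous, and $b_n/a_n\to0$. Hence for $t\in(0,1]$,
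$$W_n(t)-\sup_{0<u\le t}\zeta\big(U_n(u)-U_n(u-)\big)\to0$$
in probability. Also $W_n(0)=X_1/a_n\to0$. The supremum is a $J_1$-continuous functional at paths that are continuous at $0$ and $t$. Thus the finite-dimensional distributions of $(U_n,W_n)$ converge to those of $(V,W)$, and Lemmas~\ref{l:sums} and~\ref{l:mono} give the asserted convergence.

Write $Y(1)=Y'+Y''$, where $Y''$ is the contribution of the finitely many jumps of $V$ in $(0,1]$ whose size $z$ satisfies $\zeta(z)>1$. The variable $Y'$ is independent of these jumps. It is infinitely divisible, so its characteristic function has no zeros. Given $W(1)\le1$, the variable $Y(1)$ has the law of $Y'$. If $Y(1)$ and $W(1)$ were independent, then $Y'+Y''$ would have the law of $Y'$, which forces $Y''=0$ almost surely. But with positive probability there is exactly one such jump, and then $Y''\ne0$ almost surely.

(ii) By \eqref{e:concave}, the distribution functions of $W(t)$ and $W(1)$ differ by at most $1-t$. So $W(t)$ is nondegenerate for $t$ near $1$, and by convergence of types $c_{\floor{nt}}/c_n$ has a limit in $(0,\infty)$ for these $t$. Since $c_{n+1}/c_n\to1$, the sequence $(c_n)$ is regularly varying (\cite{BGT87}, Theorem 1.4.1; this is Lamperti's argument~\cite{La62}).

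If its index is nonnegative, condition (a) of Lemma~\ref{l:indep} holds. If the index is negative, Lemma~\ref{l:const} gives condition (b). By Lemma~\ref{l:indep} and L\'evy's continuity theorem, the finite-dimensional distributions of $(U_n,W_n)$ converge to those of $(V,W)$ with $V$ and $W$ independent. Lemmas~\ref{l:sums} and~\ref{l:mono} now give \eqref{e:joint}.

(iii) Condition \eqref{e:G} is necessary because evaluation at time $1$ is $M_1$-continuous. Assume now \eqref{e:G}. For $t\in(0,1]$ consider the normalized block maxima
$$\xi_{n,l}=\frac1{c_n}\Big(\max_{(l-1)\floor{nt}<k\le l\floor{nt}}X_k-d_n\Big),\qquad l=1,\dots,m.$$
The first $l-1$ of them are $\cF_{(l-1)\floor{nt}}$-measurable. Along any sequence on which \eqref{e:past} holds, stationarity and induction give
$$\E\prod_{l=1}^mf_l(\xi_{n,l})-\prod_{l=1}^m\E f_l(\xi_{n,1})\to0,$$
where each $f_l$ is a test function or the constant $1$. These functions extend continuously to $[-\infty,\infty]$, and their products determine laws on $[-\infty,\infty]^m$. So along such a sequence
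\begin{equation}\label{e:iid}
\text{every limit law of $(\xi_{n,1},\dots,\xi_{n,m})$ on $[-\infty,\infty]^m$ has i.i.d.~coordinates.}
\end{equation}

We next show that \eqref{e:past} holds along all integers. If $\cN$ is finite, this is Lemma~\ref{l:past}(b). Suppose that $\cN$ is infinite. By Lemma~\ref{l:past}(a) and \eqref{e:iid} with $t=1$ and $m=2$, we have $(M_{2n}-d_n)/c_n\dto G^2$ along $\cN$. By convergence of types, $c_{2n}/c_n$ tends along $\cN$ to some $a\in(0,\infty)$.

If $a\ge1$, then $c_{2n}\ge2^{-\kappa_0/2}c_n$, and hence $2n\in\cN$, for all large $n\in\cN$. Iterating from one such $n$ and using Lemma~\ref{l:const}(a), we get $c_n\ge C^{-1}n^{-\kappa_0/2}$ for all $n$. Thus $\cN$ contains all large integers, and Lemma~\ref{l:past}(a) applies.

If $a<1$, choose $\kappa\in(0,\kappa_0]$ with $2^\kappa a<1$, and put $y_k=2^{k\kappa}c_{2^k}$. When $y_k\ge1$ we have $2^k\in\cN$, and so $y_{k+1}\le y_k$ if $k$ is large. In every case $y_{k+1}\le Cy_k$, by Lemma~\ref{l:const}(a). Hence $(y_k)$ is bounded, $c_n=O(n^{-\kappa})$, and Lemma~\ref{l:past}(b) applies.

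Now use \eqref{e:iid} along all integers, with $t=1/m$. By \eqref{e:concave}, $\max_{l\le m}\xi_{n,l}\dto G$. Therefore $(\xi_{n,1},\dots,\xi_{n,m})$ converges to a vector of independent variables with distribution function $G^{1/m}$. Applying convergence of types to $M_{\floor{n/m}}$, we see that $G^{1/m}$ has the type of $G$ for every $m$. So $G$ is max-stable, and in particular continuous. By \eqref{e:concave}, the finite-dimensional distributions of $W_n$ converge to those of the $G$-extremal process, first at multiples of $1/m$ and then, by approximation, at all times in $(0,1]$.

If \eqref{e:dep} fails, part (ii) gives \eqref{e:joint} with independent limits. If \eqref{e:dep} holds, part (i) and convergence of types show that $c_n/a_n$ and $d_n/a_n$ have finite limits, the first of them positive. Then \eqref{e:joint} follows from part (i), with dependent limits.
\end{proof}

\begin{rem}
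Suppose that \eqref{e:dep} fails and that $\Pr(\zeta(Z)>x)$ is regularly varying with index $-\alpha'$. Take $d_n=0$ and $n\Pr(\zeta(Z)>c_n)\to1$. Lemma~\ref{l:rv} then verifies the hypothesis of part (ii), and $W$ is an $\alpha'$-Fr\'echet extremal process independent of $Y$. Even $\alpha'=\alpha<2$ is possible, for instance with nonnegative coefficients and $p=0$.

Part (iii) turns any limit law for $M_n$ into a joint functional limit theorem, provided the process satisfies its assumptions. This applies to the Gumbel limits in~\cite{Ro86,KlLi05} for causal filters with \eqref{e:P} and (SM). It also applies to $\varphi_j=2^{-j}$ with $\Pr(Z=\pm1)=1/2$, where the limit is of Weibull type~\cite{Ch81} and the process is not strongly mixing~\cite{An84}.
\end{rem}

\begin{rem}
It matters that \eqref{e:G} holds along all integers. Along a subsequence, independence can fail even for bounded innovations and exponentially small coefficients. Let $\Pr(Z=\pm1)=1/2$, $a_n=\sqrt n$, $m_0=0$ and $m_{l+1}=8^{m_l}$. Put $\varphi_j=e^{-m_l}$ for $m_{l-1}\le j<m_l$, so that $0<\varphi_j\le e^{-j}$. For $m=m_l$ and $n=m_{l+1}$ take $c_n=\sqrt n\,e^{-n}$ and $d_n=\sum_{j<m}\varphi_j$. Uniformly in $1\le k\le n$,
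$$\frac{X_k-d_n}{c_n}=\frac1{c_n}\sum_{j<m}\varphi_j(Z_{k-j}-1)+U_n\Big(\frac kn\Big)-U_n\Big(\frac kn-1\Big)+o(1).$$
The first term vanishes if $Z_{k-m+1}=\dots=Z_k=1$, and is at most $-2e^{-m}/c_n\to-\infty$ otherwise. Since $2^{-m}=n^{-1/3}$, with probability tending to one every subinterval of $[1,n]$ of length $n^{2/3}$ contains such a run of ones. Along this subsequence, therefore,
$$(V_n(1),W_n(1))\dto\Big(\beta V(1),\ \max_{0\le t\le1}\big(V(t)-V(t-1)\big)\Big).$$
The second coordinate is at least $V(1)$, which is unbounded, so the two coordinates are dependent.
\end{rem}

\begin{rem}\label{r:S}
For $\alpha<1$, condition \eqref{e:S} cannot be replaced by absolute summability and almost sure convergence of the series. (For the corresponding question about finite-dimensional distributions of the sums see Balan et al.~\cite{BJL16}.) Let $Z>0$ with $\Pr(Z>x)=x^{-\alpha}/\log x$ for large $x$. Put $n_l=2^{l^3}$ and $N_l=\lceil n_l/l^2\rceil$. For each $l$ let $N_l$ coefficients, placed $n_l$ apart, equal $1/a_{n_l}$, using disjoint positions for different $l$. Let all other coefficients vanish.

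Then $\sum_j\varphi_j<\infty$, and \eqref{e:dep} and \eqref{e:AT} hold. By Karamata's theorem $\sum_j\E(1\wedge\varphi_jZ)\le C\sum_lN_l/n_l<\infty$, so the series converges almost surely. However, $X_1,\dots,X_{n_l}$ contain $n_lN_l$ distinct innovations with weight $1/a_{n_l}$, and for every $x>0$
$$n_lN_l\Pr(Z>xa_{n_l}^2)\sim\frac{x^{-\alpha}\log a_{n_l}}{2l^2}\to\infty.$$
Thus $M_{n_l}/a_{n_l}\to\infty$ in probability.
\end{rem}

\begin{rem}
The proof that \eqref{e:P} and \eqref{e:G} force $G$ to be max-stable uses neither (SM) nor (LM). For $\alpha=2$ this implication fails at $\gamma=1/2$. With Gaussian innovations and $\varphi_j=j^{-1/2}/\log j$ for $j\ge2$, the correlation at lag $n$ is asymptotic to a positive multiple of $1/\log n$. By Mittal and Ylvisaker~\cite{MiYl75}, the limit law of $M_n$ is then the convolution of a Gumbel law and a nondegenerate normal law, which is not max-stable. We do not know whether part (iii) holds with \eqref{e:S} in place of \eqref{e:P}.
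\end{rem}

\begin{thebibliography}{99}

\bibitem{AnTu91} C. W. Anderson and K. F. Turkman, The joint limiting distribution of sums and maxima of stationary sequences, \emph{J. Appl. Probab.} 28 (1991), 33--44.

\bibitem{AnTu95} C. W. Anderson and K. F. Turkman, Sums and maxima of stationary sequences with heavy tailed distributions, \emph{Sankhy\=a Ser. A} 57 (1995), 1--10.

\bibitem{An84} D. W. K. Andrews, Non-strong mixing autoregressive processes, \emph{J. Appl. Probab.} 21 (1984), 930--934.

\bibitem{As83} A. Astrauskas, Limit theorems for sums of linearly generated random variables, \emph{Lithuanian Math. J.} 23 (1983), 127--134.

\bibitem{AvTa92} F. Avram and M. Taqqu, Weak convergence of sums of moving averages in the $\alpha$-stable domain of attraction, \emph{Ann. Probab.} 20 (1992), 483--503.

\bibitem{BaTa23} S. Bai and H. Tang, Joint sum-max limit for a class of long-range dependent processes with heavy tails, arXiv:2304.03319.

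\bibitem{BJL16} R. Balan, A. Jakubowski and S. Louhichi, Functional convergence of linear processes with heavy-tailed innovations, \emph{J. Theoret. Probab.} 29 (2016), 491--526.

\bibitem{BaKr14} B. Basrak and D. Krizmani\'c, A limit theorem for moving averages in the $\alpha$-stable domain of attraction, \emph{Stochastic Process. Appl.} 124 (2014), 1070--1083.

\bibitem{BPS18} B. Basrak, H. Planini\'c and P. Soulier, An invariance principle for sums and record times of regularly varying stationary sequences, \emph{Probab. Theory Related Fields} 172 (2018), 869--914.

\bibitem{BGT87} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Ch08} S. Chatterjee, A new method of normal approximation, \emph{Ann. Probab.} 36 (2008), 1584--1610.

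\bibitem{Ch81} M. R. Chernick, A limit theorem for the maximum of autoregressive processes with uniform marginal distributions, \emph{Ann. Probab.} 9 (1981), 145--149.

\bibitem{ChTe79} T. L. Chow and J. L. Teugels, The sum and the maximum of i.i.d.~random variables, in \emph{Proceedings of the Second Prague Symposium on Asymptotic Statistics}, North-Holland, 1979, 81--92.

\bibitem{DaRe85} R. Davis and S. Resnick, Limit theory for moving averages of random variables with regularly varying tail probabilities, \emph{Ann. Probab.} 13 (1985), 179--195.

\bibitem{Da70} Yu. A. Davydov, The invariance principle for stationary processes, \emph{Theory Probab. Appl.} 15 (1970), 487--498.

\bibitem{Fe71} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{FJLL22} L. Feng, T. Jiang, X. Li and B. Liu, Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests, arXiv:2205.01638.

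\bibitem{HoHs96} H.-C. Ho and T. Hsing, On the asymptotic joint distribution of the sum and maximum of stationary normal random variables, \emph{J. Appl. Probab.} 33 (1996), 138--145.

\bibitem{Hs95} T. Hsing, A note on the asymptotic independence of the sum and maximum of strongly mixing stationary random variables, \emph{Ann. Probab.} 23 (1995), 938--947.

\bibitem{KaMa88} Y. Kasahara and M. Maejima, Weighted sums of i.i.d.~random variables attracted to integrals of stable processes, \emph{Probab. Theory Related Fields} 78 (1988), 75--96.

\bibitem{KlLi05} C. Kl\"uppelberg and A. Lindner, Extreme value theory for moving average processes with light-tailed innovations, \emph{Bernoulli} 11 (2005), 381--410.

\bibitem{Kr17} D. Krizmani\'c, Joint functional convergence of partial sum and maxima for linear processes, arXiv:1710.07788.

\bibitem{Kr18} D. Krizmani\'c, A note on joint functional convergence of partial sum and maxima for linear processes, arXiv:1803.02141.

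\bibitem{Kr20} D. Krizmani\'c, On joint weak convergence of partial sum and maxima processes, arXiv:1704.02121.

\bibitem{Kr22} D. Krizmani\'c, Joint functional convergence of partial sums and maxima for moving averages with weakly dependent heavy-tailed innovations and random coefficients, arXiv:2210.13275.

\bibitem{La62} J. Lamperti, Semi-stable stochastic processes, \emph{Trans. Amer. Math. Soc.} 104 (1962), 62--78.

\bibitem{LLR83} M. R. Leadbetter, G. Lindgren and H. Rootz\'en, \emph{Extremes and Related Properties of Random Sequences and Processes}, Springer, 1983.

\bibitem{MMW23} M. Matsui, T. Mikosch and O. Wintenberger, Self-normalized partial sums of heavy-tailed time series, arXiv:2303.17221.

\bibitem{McQi00} W. P. McCormick and Y. Qi, Asymptotic distribution for the sum and maximum of Gaussian processes, \emph{J. Appl. Probab.} 37 (2000), 958--971.

\bibitem{MiYl75} Y. Mittal and D. Ylvisaker, Limit distributions for the maxima of stationary Gaussian processes, \emph{Stochastic Process. Appl.} 3 (1975), 1--18.

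\bibitem{Re87} S. I. Resnick, \emph{Extreme Values, Regular Variation, and Point Processes}, Springer, 1987.

\bibitem{Ro86} H. Rootz\'en, Extreme value theory for moving average processes, \emph{Ann. Probab.} 14 (1986), 612--652.

\bibitem{Sh26} H. Shi, A note on the finite-exceedance dependence principle for sum--maximum asymptotic independence, arXiv:2611.03351.

\bibitem{Sk57} A. V. Skorohod, Limit theorems for stochastic processes with independent increments, \emph{Theory Probab. Appl.} 2 (1957), 138--171.

\bibitem{Ty10} M. Tyran-Kami\'nska, Functional limit theorems for linear processes in the domain of attraction of stable laws, \emph{Statist. Probab. Lett.} 80 (2010), 975--981.

\bibitem{Wh02} W. Whitt, \emph{Stochastic-Process Limits}, Springer, 2002.

\end{thebibliography}

\end{document}
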